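\documentclass[lettersize,journal,10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}

\def\0{{\mathbf 0}}
\def\1{{\mathbf 1}}
\def\ba{{\mathbf a}}
\def\bc{{\mathbf c}}
\def\be{{\mathbf e}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bC{{\mathbf C}}
\def\bD{{\mathbf D}}
\def\bH{{\mathbf H}}
\def\bI{{\mathbf I}}
\def\bK{{\mathbf K}}
\def\bL{{\mathbf L}}
\def\bM{{\mathbf M}}
\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}
\def\bS{{\mathbf S}}
\def\bT{{\mathbf T}}
\def\bV{{\mathbf V}}
\def\W{{\mathbf W}}
\def\X{{\mathbf X}}
\def\Y{{\mathbf Y}}
\def\Z{{\mathbf Z}}
\def\bPi{{\boldsymbol \Pi}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
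\def\cG{{\mathcal G}}
\def\cO{{\mathcal O}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\diag{{\mathrm{diag}}}
\def\Tr{{\mathrm{Tr}}}
\def\Ex{{\mathbb E}}
\def\noF{{\setminus \cF}}

\begin{document}

\title{Low-rank Updates of Sparse Positive Graphs are Node Updates up to Spectral Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent model of slowly time-varying graphs assumes that consecutive adjacency matrices differ by a low-rank matrix, and is motivated by the case where a few nodes change their behavior.
We prove a converse.
Suppose that both graphs have non-negative weights, that every subgraph of the old graph has average degree at most $d$, and that the update has rank $r$.
The weights are otherwise arbitrary, and the new graph may be dense.
Then there is one set of $\cO(dr)$ nodes such that the new Laplacian dominates the Laplacian of the old graph with these nodes isolated.
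Further, the new Laplacian is within absolute constant factors of the one obtained from the old graph by rewiring these nodes and attaching $\cO(r \log 2r)$ hidden nodes.
The first count has optimal order, and the second is optimal up to the logarithm.
For a family of graphs, the node set can be bounded in terms of $r$ alone if and only if the family excludes some complete bipartite subgraph.
For almost all graphs on $N$ nodes, $\cO(r^2 \log N)$ nodes suffice.
It follows that, under the same bound $d$ on the old graph, the rank prior in joint graph learning and signal interpolation is a node-deletion prior up to a factor $\cO(d)$ in its weight.
Its graph update step, with the exact rank and all constraints, can be approximated within a factor $\cO(d)$ in one pass over the edges.
\end{abstract}

\begin{IEEEkeywords}
Time-varying graphs, low-rank matrices, graph Laplacian, spectral approximation, graph signal interpolation
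\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

In \textit{graph signal processing} (GSP) \cite{ortega18}, a signal is restored by asking it to be smooth on a graph of pairwise similarities.
When the similarities drift and data are scarce, the new graph must be inferred from the old one, and so a prior on the change is needed.
Common priors ask the change to have a small Frobenius norm \cite{kalofolias17} or to involve few edges \cite{yamada19}.

Bagheri, Cheung, Eadie and Ortega \cite{bagheri26} proposed that the difference $\bP = \W^{(2)} - \W^{(1)}$ of consecutive adjacency matrices has \textit{low rank}.
Their motivation is that a change at one node alters one row and one column, and hence has rank at most two.
Starting from a sparse graph, they estimate the next signal and the next graph jointly under a rank penalty.
This raises two questions.
Which changes of a graph does the low-rank model actually permit?
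And can its optimization be solved with a guarantee, when the rank and the non-negativity of the weights are both enforced?

Judged by its entries, a low-rank update can do much more than change a few nodes.
For example, an update of rank five can delete \textit{every} edge of an arbitrarily long path (Section~\ref{subsec:model}).
We show that this extra freedom disappears when a graph is judged by its Laplacian quadratic form, which is what a smoothness prior uses.
Call a graph \textit{$d$-sparse} if each of its subgraphs has average degree at most $d$.
For an update of rank $r$ between two graphs with non-negative weights, we prove the following.
\begin{itemize}
\item If the old graph is $d$-sparse, then the update weakens it no more than isolating a fixed set $\cF$ of $\cO(dr)$ nodes does. The same $\cF$ serves all signals, and no factor is lost in the quadratic form (Theorems~\ref{thm:dom} and \ref{thm:families}).
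\item Under the same assumption, the whole update is spectrally equivalent, within absolute constants, to rewiring $\cF$ and attaching $\cO(r \log 2r)$ hidden nodes (Theorem~\ref{thm:normal}). In the worst case, $\Omega(dr)$ rewired nodes and $\Omega(r)$ hidden nodes are needed.
\item Large complete bipartite subgraphs are the only obstruction to a bound on $|\cF|$ in terms of $r$ alone. The statements above also hold for almost all graphs on $N$ nodes, with $|\cF| = \cO(r^2 \log N)$ (Theorem~\ref{thm:families}).
\item On $d$-sparse graphs, the objective of \cite{bagheri26} lies between two node-deletion objectives whose penalty weights differ by a factor $\cO(d)$ (Theorem~\ref{thm:prior}). Its graph update step has a linear-time $\cO(d)$-approximation (Theorem~\ref{thm:algo}).
\end{itemize}
No bound depends on the magnitude of the update, the range of the weights, or a condition number.
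The absolute constants are large and have not been optimized, so the results are informative for large graphs.

We review related work in Section~\ref{sec:related} and define the model in Section~\ref{sec:formulate}.
Section~\ref{sec:structure} establishes the structure of low-rank updates.
Section~\ref{sec:algo} applies it to signal interpolation, and Section~\ref{sec:conclude} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Time-Varying Graph Learning}

Besides \cite{kalofolias17,yamada19,bagheri26}, two statistical models are close to our conclusion.
Mohan \textit{et al.} \cite{mohan14} assume that related Gaussian graphical models differ at a few perturbed nodes.
Chandrasekaran \textit{et al.} \cite{chandra12} explain a low-rank term in a precision matrix by a few latent variables, and Na \textit{et al.} \cite{na21} use such terms for the difference of two networks.
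Both mechanisms produce low-rank updates.
We show that, on sparse positive graphs, they together account for all low-rank updates up to spectral equivalence.

The algorithm of \cite{bagheri26} approximates a proximal step for the rank over a dictionary built from eigenvectors, and then projects onto the valid adjacency matrices.
Its optimality theorem concerns the proximal step, under an assumption of sparsity in that dictionary.
The projection can raise the rank.
Our results concern the constrained optimization problem itself, and do not describe the iterates of that algorithm.

\subsection{Rank versus Sparsity}

It is elementary that a rank-$r$ matrix with at most $d$ non-zeros per column has at most $dr$ non-zero rows.
This settles the case where \textit{both} graphs have bounded degree, but says nothing about a dense update.
Robust rank bounds are studied under the name of matrix rigidity \cite{valiant77}; a basic example is that a perturbed identity matrix has high rank \cite{alon09}.

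For unweighted graphs without large complete bipartite subgraphs, structural graph theory relates low-rank operations to node deletions.
Examples are the comparisons of clique-width and rank-width with tree-width \cite{gurski00,fomin10}, and the theory of flip-width \cite{torunczyk23}.
Theorem~\ref{thm:families} is a weighted, spectral counterpart of this principle.
Graphs whose weights are the absolute values of a low-rank matrix were sparsified in \cite{alman20}.
To our knowledge, the Laplacian inequalities proved here are new.

\subsection{Proof Techniques}

We use Lewis weights \cite{lewis78} and the associated sampling theorem \cite{talagrand90,cohen15}.
Diagonal scaling was used to prove rank bounds in \cite{barak11}.
Our passage from one signal to all signals adapts the minimax argument behind Pietsch factorization, as used for column subset selection \cite{bourgain87,tropp09}.
The construction of hidden nodes combines the comparison of a graph with its multi-step random walks \cite{peng14} and importance sampling \cite{spielman11}.

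\section{Problem Formulation}
\label{sec:formulate}

\subsection{GSP Definitions}

All graphs have node set $\{1,\ldots,N\}$.
Denote by $\cC$ the set of symmetric matrices with non-negative entries and zero diagonal.
These are the adjacency matrices of \textit{positive} graphs.
For any symmetric $\bB$, possibly signed, define $\bL(\bB) \triangleq \diag(\bB\1) - \bB$ and
\begin{align}
R_\x(\bB) \triangleq \x^\top \bL(\bB) \x = \sum_{i<j} B_{i,j} (x_i - x_j)^2 .
\end{align}
For $\bB \in \cC$ this is the \textit{graph Laplacian regularizer} (GLR).
We write $\bA \preceq \bA'$ if $\bA' - \bA$ is positive semi-definite (PSD), and $\|\cdot\|$ for the spectral norm.
The map $\bL(\cdot)$ is linear and ignores the diagonal.
If $\bB \le \bB'$ entrywise off the diagonal, then $\bL(\bB) \preceq \bL(\bB')$.

The entrywise positive and negative parts of $\bB$ are $\bB^+$ and $\bB^-$, so that $\bB = \bB^+ - \bB^-$ and $|\bB| = \bB^+ + \bB^-$.
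The \textit{mass} of $\bB$ is $m(\bB) \triangleq \sum_{i<j} |B_{i,j}|$.
For a node set $\cF$, the matrix $\bB_\noF$ is $\bB$ with the rows and columns in $\cF$ set to zero.

For a graph $\cG$, let $\cE(\cS)$ be the set of edges with both ends in $\cS$.
We measure local density by
\begin{align}
d_\cG(k) \triangleq \max_{1 \le |\cS| \le k} \frac{2 |\cE(\cS)|}{|\cS|} .
\end{align}
For an integer $d \ge 1$, $\cG$ is \textit{$d$-sparse} if $d_\cG(N) \le d$.
Planar graphs are $6$-sparse, and $K$-nearest-neighbor graphs are $2K$-sparse.
Both may have nodes of large degree.

\subsection{Slowly Time-Varying Graph Model}
\label{subsec:model}

Let $\W^{(1)}, \W^{(2)} \in \cC$ specify graphs $\cG_1, \cG_2$, and write $\bL^{(2)} = \bL(\W^{(2)})$.
For $r \ge 1$, a \textit{rank-$r$ update} is a symmetric matrix $\bP$ of rank $\Gamma(\bP) \le r$ such that
\begin{align}
W^{(2)}_{i,j} = W^{(1)}_{i,j} + P_{i,j}, \quad \forall i \neq j .
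\label{eq:model}
\end{align}
The model of \cite{bagheri26} is the special case where $\bP$ has zero diagonal.
A sequence of updates is itself an update whose rank is at most the sum of their ranks, so our results also cover several time steps.

Denote by $\cG^-$ the graph of pairs $i \ne j$ with $P_{i,j} < 0$.
Since both graphs are positive, off the diagonal we have $\bP^- \le \W^{(1)}$ and $\bP^+ \le \W^{(2)}$.
In particular, $\cG^-$ is a subgraph of $\cG_1$.
Dropping the rows and columns $\cF$ from the non-negative part $\W^{(1)} - \bP^-$ gives, for every $\cF$,
\begin{align}
\bL^{(2)} \succeq \bL(\W^{(1)}_\noF) - \bL(\bP^-_\noF) + \bL(\bP^+) .
\label{eq:basic}
\end{align}

\vspace{0.05in}
\noindent
\textbf{Concrete Example}:
Let $\cG_1$ be the path with unit weights, and let $P_{i,j} = (i-j)^2 \left( (i-j)^2 - 2 \right)$.
This is a polynomial of degree four in $i$, so $\Gamma(\bP) \le 5$.
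It is zero on the diagonal, $-1$ on the path, and positive elsewhere.
Thus $\cG_2$ is a positive graph that shares no edge with $\cG_1$.
The edges that a low-rank update weakens therefore need not be covered by few nodes.
We will show instead that the edges it adds must compensate for almost all of them.

\subsection{Node Updates}

To \textit{rewire} a node set $\cF$ is to change only the weights of pairs that meet $\cF$.
To attach a \textit{hidden node} with weights $\ba \ge \0$, $\ba \ne \0$, is to add the term $\min_z \sum_j a_j (x_j - z)^2 = \x^\top \bK(\ba) \x$ to the GLR, where
\begin{align}
\bK(\ba) \triangleq \diag(\ba) - \frac{\ba \ba^\top}{\1^\top \ba} = \bL\!\left( \frac{\ba \ba^\top}{\1^\top \ba} \right) .
\end{align}
Hence rewiring $\cF$ and attaching $n$ hidden nodes is an update of rank at most $2|\cF| + n$ in the sense of \eqref{eq:model}.
Our goal is the converse.

\subsection{Joint Graph Learning and Signal Interpolation}

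Given the previous signal $\x_1$, observations $\y_2$, a sampling matrix $\bH$ and diagonal reliabilities $\bQ$, let
\begin{align*}
f(\x) \triangleq (\y_2 - \bH\x)^\top \bQ (\y_2 - \bH\x) + \xi \|\x - \x_1\|_2^2 .
\end{align*}
With weights $\xi, \mu, \eta > 0$, the problem posed in \cite{bagheri26} is
\begin{align}
\min_{\x, \, \W \in \cC} ~ f(\x) + \mu R_\x(\W) + \eta \, \Gamma(\W - \W^{(1)}) .
\label{eq:joint}
\end{align}
We call the minimization over $\W$ for fixed $\x$ the \textit{graph update step}.

\section{Structure of Low-rank Updates}
\label{sec:structure}

\subsection{Entries of a Low-rank Matrix}

We first recall two known properties of $\ell_1$ Lewis weights.

\begin{lemma}[\cite{lewis78,talagrand90,cohen15}]
\label{lemma:lewis}
Let $\cV \subseteq \mathbb{R}^N$ be a subspace of dimension at most $\rho$, where $\rho \geq 1$.
There are weights $\tau_j \ge 0$ with $\sum_j \tau_j \le \rho$ and the following properties.
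\begin{enumerate}
\item[(a)] $|y_j| \le \tau_j \|\y\|_1$ for all $\y \in \cV$ and all $j$.
\item[(b)] Draw $n \ge C \rho \log 2\rho$ indices independently with probabilities $p_j \ge \tau_j / (3\rho)$, where $C$ is an absolute constant. Let $s_j$ be the number of draws of $j$ divided by $n p_j$. With probability at least $3/4$,
\begin{align*}
\Big| \sum_j s_j |y_j| - \|\y\|_1 \Big| \le \frac{1}{8} \|\y\|_1, \quad \forall \y \in \cV .
\end{align*}
\end{enumerate}
\end{lemma}

Part (b) is the sampling theorem of \cite{cohen15}.
For (a), let $\bc_j^\top$ be the rows of a basis matrix of $\cV$.
Zero rows have weight zero, and the other weights satisfy $\tau_j^2 = \bc_j^\top (\sum_i \bc_i \bc_i^\top / \tau_i)^{-1} \bc_j$.
With $M = \max_j |y_j| / \tau_j$, the Cauchy--Schwarz inequality gives $M^2 \le \sum_i y_i^2 / \tau_i \le M \|\y\|_1$.

The next lemma states that, away from a few nodes, a low-rank matrix cannot place much of its mass on a locally sparse graph.

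\begin{lemma}
\label{lemma:spread}
Let $\Y$ be symmetric, with zero diagonal and $\Gamma(\Y) \le \rho$.
Let $\cG$ be a graph, let $k \ge 2$ be an integer, and let $\beta \ge 3 \rho \, d_\cG(k) / k$.
There is a set $\cF_0$ with $|\cF_0| \le k$ such that
\begin{align}
\sum_{(i,j) \in \cE(\cF_0^c)} |Y_{i,j}| \le \beta \, m(\Y) .
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemma:lewis} to the column space of $\Y$.
A node with $\tau_i = 0$ has a zero row and column, and we discard it.
Set $h_i = \sum_j |Y_{i,j}| / \tau_i$.
Part (a) and symmetry give
\begin{align}
|Y_{i,j}| \le \tau_i \tau_j \min(h_i, h_j) .
\label{eq:entry}
\end{align}
Let $\cF_0 = \{ i \,|\, \tau_i > \rho / k \}$, so that $|\cF_0| \le k$.

Write $\delta = d_\cG(k)$.
Every set $\cT$ of $n$ nodes satisfies
\begin{align}
2 |\cE(\cT)| \le \delta n + \delta \, \frac{n(n-1)}{k-1} .
\label{eq:count}
\end{align}
The first term suffices if $n \le k$.
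The second suffices if $n > k$, by averaging over the $k$-subsets of $\cT$.

Fix $\cS \subseteq \cF_0^c$, and put each $i \in \cS$ into $\cT$ independently with probability $k \tau_i / \rho \le 1$.
Then $\nu \triangleq \Ex \, n \le k$ and $\Ex \, n(n-1) \le \nu^2 \le k \nu$.
The right-hand side of \eqref{eq:count} thus has expectation at most $3 \delta \nu$, which yields
\begin{align}
\sum_{(i,j) \in \cE(\cS)} \tau_i \tau_j \le \frac{\beta}{2} \sum_{i \in \cS} \tau_i .
\label{eq:local}
\end{align}
Apply \eqref{eq:local} to $\cS = \{ i \notin \cF_0 \,|\, h_i > t \}$ and integrate over $t \ge 0$.
By \eqref{eq:entry}, the sum in the lemma is at most $\frac{\beta}{2} \sum_i \tau_i h_i = \beta \, m(\Y)$.
\end{proof}

Lemma~\ref{lemma:spread} is not yet sufficient, because $m(\Y)$ includes the negative entries at $\cF_0$, which can be arbitrarily large.
We need a bound in terms of $\Y^+$ only.
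We obtain it by scaling down the heavy nodes, which preserves both the rank and the signs.

\begin{lemma}
\label{lemma:scale}
In the setting of Lemma~\ref{lemma:spread}, suppose that $\beta \le 1/2$ and that every pair with $Y_{i,j} < 0$ is an edge of $\cG$.
For every $\theta > 0$ there is a set $\cF$ such that
\begin{align}
m(\Y^-_\noF) + \theta |\cF| \le 4 k \theta + 2 \beta \, m(\Y^+) .
\end{align}
\end{lemma}

\begin{proof}
The function
\begin{align*}
\sum_{i<j} Y^-_{i,j} \, e^{-u_i - u_j} + 2 \theta \sum_i u_i
\end{align*}
is continuous and coercive on $\{\bu \ge \0\}$, so it has a minimizer $\bu$.
Define $Z_{i,j} = Y_{i,j} e^{-u_i - u_j}$ and $\cF = \{ i \,|\, u_i > 0 \}$.
The optimality conditions state that $\sum_j Z^-_{i,j} \le 2\theta$ for all $i$, with equality for $i \in \cF$.
Each pair has at most two ends in $\cF$, and $\Z_\noF = \Y_\noF$.
Hence
\begin{align}
m(\Z^-) \ge m(\Y^-_\noF) + \theta |\cF| .
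\label{eq:scaleLow}
\end{align}
Now apply Lemma~\ref{lemma:spread} to $\Z$.
The negative entries that meet $\cF_0$ have mass at most $2 \theta k$, so
\begin{align*}
m(\Z^-) \le 2 k \theta + \beta \left( m(\Z^-) + m(\Z^+) \right) .
\end{align*}
Since $\beta \le 1/2$ and $m(\Z^+) \le m(\Y^+)$, we get $m(\Z^-) \le 4k\theta + 2\beta \, m(\Y^+)$.
Together with \eqref{eq:scaleLow}, this proves the lemma.
\end{proof}

\subsection{From One Signal to All Signals}

For a signal $\x$, let $Y_{i,j} = P_{i,j} (x_i - x_j)^2$.
With $\bD_\x = \diag(\x)$,
\begin{align*}
\Y = \bD_\x^2 \bP - 2 \bD_\x \bP \bD_\x + \bP \bD_\x^2 .
\end{align*}
Thus $\Y$ has rank at most $3r$ and zero diagonal, and its negative entries lie on $\cG^-$.
Suppose that $9 r \, d_{\cG^-}(k) / k \le \beta \le 1/2$.
By Lemma~\ref{lemma:scale}, for every $\x$ and every $\theta > 0$ there is a set $\cF$ with
\begin{align}
R_\x(\bP^-_\noF) + \theta |\cF| \le 4 k \theta + 2 \beta R_\x(\bP^+) .
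\label{eq:oneSignal}
\end{align}
This set depends on $\x$.
The next lemma removes the dependence at the cost of absolute constants.

\begin{lemma}
\label{lemma:transfer}
Let $\bB$ be symmetric and entrywise non-negative, and let $\bA$ be PSD.
Suppose that for every $\x$ there is a set $\cF(\x)$ of at most $\kappa$ nodes with $R_\x(\bB_{\setminus \cF(\x)}) \le \x^\top \bA \x$.
Then there is one set $\cF$ of at most $12 \kappa$ nodes with $\bL(\bB_\noF) \preceq 4 \bA$.
\end{lemma}

\begin{proof}
Let $\cU = \{ \bu \in [0,1]^N \,|\, \sum_i u_i \le \kappa \}$.
For a PSD matrix $\X$ of unit trace, let $v_{i,j} = (\be_i - \be_j)^\top \X (\be_i - \be_j)$ and
\begin{align*}
g(\bu, \X) = \sum_{i<j} B_{i,j} \, (1 - 3u_i - 3u_j)^+ \, v_{i,j} - 2 \, \Tr(\bA \X) .
\end{align*}
We first show that for each $\X$, some $\bu \in \cU$ has $g(\bu,\X) \le 0$.

Take $\cF(\x)$ to be the first valid set in a fixed order, so that it is measurable in $\x$.
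Draw $\x$ from the centered Gaussian distribution with covariance $\X$, and set $u_i = \Pr(i \in \cF(\x))$.
Then $\bu \in \cU$.
Let $I_{i,j}$ indicate that $\cF(\x)$ contains $i$ or $j$.
Since $\Ex (x_i - x_j)^4 = 3 v_{i,j}^2$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Ex \left[ I_{i,j} (x_i - x_j)^2 \right] &\le v_{i,j} \sqrt{3 (u_i + u_j)} \\
&\le \tfrac{1}{2} v_{i,j} (1 + 3u_i + 3u_j) .
\end{align*}
Therefore
\begin{align*}
\Ex \left[ (1 - I_{i,j}) (x_i - x_j)^2 \right] \ge \tfrac{1}{2} v_{i,j} (1 - 3u_i - 3u_j)^+ .
\end{align*}
Taking expectations in the hypothesis now gives $g(\bu,\X) \le 0$.

The function $g$ is continuous, convex in $\bu$ and linear in $\X$, and both variables range over compact convex sets.
By the minimax theorem, one $\bu \in \cU$ satisfies $g(\bu,\X) \le 0$ for all $\X$.
Let $\cF = \{ i \,|\, u_i > 1/12 \}$, so that $|\cF| \le 12\kappa$.
For $i, j \notin \cF$ we have $1 - 3u_i - 3u_j \ge 1/2$.
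Choosing $\X = \x\x^\top$ for a unit vector $\x$ gives $R_\x(\bB_\noF) \le 4 \x^\top \bA \x$.
\end{proof}

We can now prove the first main result.

\begin{theorem}
\label{thm:dom}
Let $\bP$ be a rank-$r$ update from $\W^{(1)} \in \cC$ to $\W^{(2)} \in \cC$.
Let $0 < \epsilon \le 1$, and let $k \ge 2$ be an integer such that
\begin{align}
d_{\cG^-}(k) \le \frac{\epsilon k}{144 \, r} .
\label{eq:density}
\end{align}
Then there is a set $\cF$ of at most $96k$ nodes such that $\bL(\bP^-_\noF) \preceq \epsilon \, \bL(\bP^+)$.
Consequently,
\begin{align}
\bL^{(2)} \succeq \bL(\W^{(1)}_\noF) .
\label{eq:dom}
\end{align}
\end{theorem}

\begin{proof}
Set $\beta = \epsilon / 16$, so that \eqref{eq:oneSignal} applies.
Fix $\x$.
For any $\theta > \beta R_\x(\bP^+) / (2k)$, the right-hand side of \eqref{eq:oneSignal} is at most $8k\theta$.
Hence $|\cF| \le 8k$ and $R_\x(\bP^-_\noF) \le 8k\theta$.
Let $\theta$ decrease to its lower limit.
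As there are finitely many node sets, one of them has at most $8k$ nodes and satisfies $R_\x(\bP^-_\noF) \le 4\beta R_\x(\bP^+)$.

Lemma~\ref{lemma:transfer} with $\bB = \bP^-$, $\bA = 4\beta \bL(\bP^+)$ and $\kappa = 8k$ gives the first claim.
Then \eqref{eq:dom} follows from \eqref{eq:basic}.
\end{proof}

Since $\cG^-$ is a subgraph of $\cG_1$, it is enough to check \eqref{eq:density} for $\cG_1$.
If $\cG_1$ is $d$-sparse, then $k = \lceil 144 d r / \epsilon \rceil$ works.

By \eqref{eq:dom}, each graph frequency of $\cG_2$ is at least the corresponding frequency of $\cG_1$ with $\cF$ isolated.
The inequality also extends to other priors with the same $\cF$.
For $0 < p \le 2$, the numbers $|x_i - x_j|^p$ are squared distances between points of a Euclidean space \cite{schoenberg38}.
Applying \eqref{eq:dom} to each coordinate gives
\begin{align*}
\sum_{i<j} W^{(2)}_{i,j} |x_i - x_j|^p \ge \sum_{i<j; \; i,j \notin \cF} W^{(1)}_{i,j} |x_i - x_j|^p .
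\end{align*}
The case $p = 1$ is graph total variation.

\subsection{Hidden Nodes}

Theorem~\ref{thm:dom} limits what an update can remove.
The next lemma describes what it can add.
Note that $|\bP|$ can have much higher rank than $\bP$.

\begin{lemma}
\label{lemma:hidden}
For every symmetric $\bP$ with $\Gamma(\bP) \le r$, there are $n = \cO(r \log 2r)$ non-negative vectors $\ba_1, \ldots, \ba_n$ such that
\begin{align}
\frac{1}{4} \bL(|\bP|) \preceq \sum_{h=1}^n \bK(\ba_h) \preceq \frac{9}{2} \bL(|\bP|) .
\end{align}
\end{lemma}

The proof is in Appendix~\ref{append:hidden}.
It completes our description of low-rank updates.

\begin{theorem}
\label{thm:normal}
In the setting of Theorem~\ref{thm:dom}, let $\bar{\W} \in \cC$ equal $\W^{(2)}$ on the pairs that meet $\cF$, and $\W^{(1)}$ on all other pairs.
Then
\begin{align}
\bL^{(2)} \preceq \bL(\bar{\W}) + \bL(|\bP_\noF|) \preceq (1 + 2\epsilon) \, \bL^{(2)} .
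\label{eq:abs}
\end{align}
Moreover, there are $n = \cO(r \log 2r)$ hidden nodes with
\begin{align}
\frac{1}{4} \bL^{(2)} \preceq \bL(\bar{\W}) + \sum_{h=1}^n \bK(\ba_h) \preceq 14 \, \bL^{(2)} .
\label{eq:normal}
\end{align}
\end{theorem}

\begin{proof}
Off the diagonal, $\bar{\W} = \W^{(2)} - \bP_\noF$.
The middle term of \eqref{eq:abs} thus equals $\bL^{(2)} + 2 \bL(\bP^-_\noF)$.
By Theorem~\ref{thm:dom},
\begin{align*}
\0 \preceq \bL(\bP^-_\noF) \preceq \epsilon \, \bL(\bP^+) \preceq \epsilon \, \bL^{(2)} ,
\end{align*}
which proves \eqref{eq:abs}.
For \eqref{eq:normal}, apply Lemma~\ref{lemma:hidden} to $\bP_\noF$, whose rank is at most $r$, and use $\frac{9}{2}(1 + 2\epsilon) \le 14$.
\end{proof}

In words, away from $\cF$ the signs of the update hardly matter, and the update acts like a few hidden nodes.

\subsection{Graph Families and Optimality}

We now determine when $\cF$ is small.
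Denote by $K_{s,s}$ the complete bipartite graph with $s$ nodes on each side.

\begin{theorem}
\label{thm:families}
Consider rank-$r$ updates between positive graphs, with arbitrary positive weights on the edges of $\cG_1$.
Then \eqref{eq:dom} and \eqref{eq:normal} hold with $n = \cO(r \log 2r)$ and the following bounds on $\cF$.
\begin{enumerate}
\item If $\cG_1$ is $d$-sparse, then $|\cF| = \cO(dr)$.
For all $d \geq 1$ and $r \ge 2$, some instances require $|\cF| \ge d \lfloor r/2 \rfloor$.
For every bound on $|\cF|$ that does not grow with $N$, some instances require $n \ge \lfloor r/2 \rfloor$.
\item If $\cG_1$ has no $K_{s,s}$ subgraph, $s \ge 2$, then $|\cF| \le 96 \, (576 \, r)^s$.
If $\cG_1$ has such a subgraph, then for some weights and some rank-$2$ update, \eqref{eq:dom} requires $|\cF| \ge s$.
\item If $\cG_1$ is a uniformly random graph on $N$ nodes, then with probability $1 - o(1)$ we have $|\cF| = \cO(r^2 \log N)$, simultaneously for all weights, all $r$ and all updates.
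\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{append:families}.
By part 2), a family of graphs admits \eqref{eq:dom} for all weights, with $|\cF|$ bounded in terms of $r$, if and only if it excludes some $K_{s,s}$.

\vspace{0.05in}
\noindent
\textbf{Concrete Example}:
Suppose that two regions of a graph of maximum degree $d$ are joined by $b$ edges of unit weight, and that the regions drift apart, so that the total weight between them is halved.
Apply \eqref{eq:dom} to the indicator of one region.
Then $\cF$ must meet at least $b/2$ of these edges, so the accumulated rank is $\Omega(b/d^2)$, whatever the new graph looks like.
In a complete graph with unit weights, one update of rank two achieves the same effect.

\section{Algorithm Development}
\label{sec:algo}

\subsection{Equivalent Signal Prior}

Eliminating $\W$ turns \eqref{eq:joint} into the minimization of $f(\x) + \Phi_\eta(\x)$, where
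\begin{align}
\Phi_\eta(\x) \triangleq \inf_{\W \in \cC} ~ \mu R_\x(\W) + \eta \, \Gamma(\W - \W^{(1)}) .
\end{align}
Write $c_{i,j} = \mu W^{(1)}_{i,j} (x_i - x_j)^2$.
We compare $\Phi_\eta$ with the priors that charge a price $\theta$ for each isolated node or each deleted edge:
\begin{align}
\Psi_\theta(\x) &\triangleq \min_\cF ~ \mu R_\x(\W^{(1)}_\noF) + \theta |\cF| , \\
\Lambda_\theta(\x) &\triangleq \sum_{i<j} \min(c_{i,j}, \theta) .
\end{align}
The second is the classical truncated quadratic, or weak membrane, prior \cite{blake87}.

\begin{theorem}
\label{thm:prior}
If $\cG_1$ is $d$-sparse, then for every $\x$,
\begin{align}
\Psi_{\eta/(72d)}(\x) \le \Phi_\eta(\x) \le \Psi_{2\eta}(\x) .
\label{eq:sandwich}
\end{align}
If $\cG_1$ has maximum degree at most $d$, then also
\begin{align}
\Lambda_{\eta/(72d^2)}(\x) \le \Phi_\eta(\x) \le \Lambda_{2\eta}(\x) .
\end{align}
\end{theorem}

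\begin{proof}
Isolating one node or deleting one edge changes the adjacency matrix by rank at most two.
This gives both upper bounds.

Let $\W \in \cC$, $\bP = \W - \W^{(1)}$ and $r = \Gamma(\bP) \ge 1$.
Apply \eqref{eq:oneSignal} to the signal $\sqrt{\mu} \, \x$ with $k = 18 d r$ and $\beta = 1/2$, and combine it with \eqref{eq:basic}.
For every $\theta > 0$ this yields
\begin{align}
\Psi_\theta(\x) \le \mu R_\x(\W) + 72 \, d \, \theta \, \Gamma(\W - \W^{(1)}) ,
\label{eq:key}
\end{align}
which also holds trivially for $r = 0$.
Setting $\theta = \eta/(72d)$ proves \eqref{eq:sandwich}.
If the maximum degree is at most $d$, then isolating a node deletes at most $d$ edges, so $\Lambda_{\theta/d} \le \Psi_\theta$.
\end{proof}

The order of the factor $d$ in \eqref{eq:sandwich} cannot be improved.
On $K_{d,d}$ with unit weights, a large multiple of the indicator of one side has $\Phi_\eta \le 2\eta$ and $\Psi_\theta = d\theta$.

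A change at one node can involve many pairs, and this separates the low-rank model from the edge-sparse model in \cite{bagheri26}.
By Theorem~\ref{thm:prior}, on graphs of bounded degree this distinction affects the objective \eqref{eq:joint} no more than a constant factor in $\eta$ does.

\subsection{One-Pass Graph Update}

Computing $\Psi_\theta$ is a prize-collecting vertex cover problem.
We apply the primal-dual method of Bar-Yehuda and Even \cite{baryehuda81} to it.
\begin{enumerate}
\item Give each node a budget $b_i = 4\eta$.
\item Visit each edge $(i,j)$ of $\cG_1$ once. Set $t_{i,j} = \min(c_{i,j}, b_i, b_j)$, and subtract $t_{i,j}$ from both $b_i$ and $b_j$.
\item Let $\cF = \{ i \,|\, b_i = 0 \}$, and return $\hat{\W} = \W^{(1)}_\noF$.
\end{enumerate}
The output is a positive subgraph of $\cG_1$.
No eigenvectors, thresholding or projection are needed.

\begin{theorem}
\label{thm:algo}
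If $\cG_1$ is $d$-sparse, then the algorithm uses $\cO(dN)$ arithmetic operations, and for every $\W \in \cC$,
\begin{align}
& \mu R_\x(\hat{\W}) + \eta \, \Gamma(\hat{\W} - \W^{(1)}) \nonumber \\
& \qquad \le \mu R_\x(\W) + 288 \, d \, \eta \, \Gamma(\W - \W^{(1)}) .
\end{align}
In particular, it solves the graph update step within a factor $288 d$ of the global optimum.
\end{theorem}

\begin{proof}
The graph has at most $dN/2$ edges, which gives the operation count.
An edge that avoids $\cF$ has $t_{i,j} = c_{i,j}$, since otherwise one of its budgets would have reached zero.
The values $t_{i,j}$ at a node of $\cF$ sum to $4\eta$, and each edge has two ends.
Thus
\begin{align*}
\mu R_\x(\hat{\W}) + 2\eta |\cF| \le \sum_{(i,j)} t_{i,j} .
\end{align*}
For any set $\cF'$, the edges that meet $\cF'$ contribute at most $4\eta |\cF'|$ to this sum, and each other edge contributes at most $c_{i,j}$.
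The sum is therefore at most $\Psi_{4\eta}(\x)$.
We conclude using $\Gamma(\hat{\W} - \W^{(1)}) \le 2|\cF|$ and \eqref{eq:key}.
\end{proof}

Note that the approximation factor multiplies only the rank term.

\subsection{Recovery from One Partial Observation}

An unknown rank-$r$ update can have on the order of $rN$ parameters, while one partial signal supplies fewer than $N$ values.
One might therefore fear that almost any completion of the signal is smooth on some updated graph.
On the complete graph with unit weights this happens: every two-valued signal has zero GLR after a suitable rank-two update.
On graphs of bounded degree it does not.

\begin{corollary}
\label{cor:recovery}
Let $\cG_1$ have maximum degree at most $d$.
Suppose that each unobserved node is joined in $\cG_1$ to an observed node by an edge of weight at least $w > 0$.
Let $\x$ and $\x'$ agree on the observed nodes, and let each have GLR at most $\gamma$ on some positive graph obtained from $\cG_1$ by a rank-$r$ update.
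The two updates may differ.
Then there is a set $\cT$ of $\cO(d^2 r)$ nodes such that
\begin{align}
\sum_{i \notin \cT} (x_i - x'_i)^2 \le \frac{4\gamma}{w} .
\end{align}
\end{corollary}

\begin{proof}
Let $\cF$ be the union of the two sets given by Theorem~\ref{thm:dom}, so that $|\cF| = \cO(dr)$.
Both signals have GLR at most $\gamma$ on $\W^{(1)}_\noF$, and hence $R_{\x - \x'}(\W^{(1)}_\noF) \le 4\gamma$.
Let $\cT$ consist of $\cF$ and its neighbors.
Each unobserved $i \notin \cT$ keeps its edge to an observed node, and this edge contributes at least $w (x_i - x'_i)^2$.
These edges are distinct.
\end{proof}

The same argument gives the same bound $4\gamma/w$ when the graph does not change.
Not knowing the update thus costs only the exceptional set $\cT$, whose size does not depend on $N$.

\section{Conclusion}
\label{sec:conclude}

Changes at a few nodes give low-rank updates, and we have proved a spectral converse for positive graphs.
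If the old graph is $d$-sparse, every rank-$r$ update is equivalent, within absolute constants, to rewiring $\cO(dr)$ nodes and attaching $\cO(r \log 2r)$ hidden nodes.
It can weaken the graph no more than isolating the rewired nodes does.
This identifies the signal prior behind the joint optimization of \cite{bagheri26}, and gives a linear-time approximation of its graph update step.
We have not given a global algorithm for the joint minimization over the signal and the graph.
We also do not know whether the logarithm in the number of hidden nodes is needed, or whether the dependence on $r$ in parts 2) and 3) of Theorem~\ref{thm:families} is optimal.

\appendices

\section{Construction of Hidden Nodes}
\label{append:hidden}

We prove Lemma~\ref{lemma:hidden}.
We use the matrix Bernstein inequality with intrinsic dimension, in the following form.
Let $\bS_1, \ldots, \bS_n$ be independent centered symmetric random matrices with $\|\bS_l\| \le b$.
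Suppose that $\sum_l \Ex \, \bS_l^2 \preceq \bV$ and $\|\bV\| \le v$.
Then for $t \ge \sqrt{v} + b/3$,
\begin{align}
\Pr \Big( \Big\| \sum_l \bS_l \Big\| \ge t \Big) \le 8 \Big( 1 + \frac{\Tr \, \bV}{v} \Big) e^{- \frac{t^2}{2v + 2bt/3}} .
\label{eq:bernstein}
\end{align}
This is \cite[Thm.~7.3.1]{tropp15}, applied after raising the largest eigenvalue of $\bV$ to $v$.

\begin{proof}
We first use one hidden node for each node of the graph, and then keep a weighted sample of them.

\vspace{0.05in}
\noindent
\textit{Step 1: One hidden node per node.}
Discard the zero rows and columns of $\bP$; if $\bP = \0$ there is nothing to prove.
Let $\bB = |\bP|$, including its diagonal.
Let $D_j = \sum_i B_{i,j} > 0$ and $\bD = \diag(D_1, D_2, \ldots)$, so that $\bL(\bB) = \bD - \bB$.
The matrix $\bM = \bD^{-1/2} \bB \bD^{-1/2}$ has eigenvalues in $[-1,1]$.

Let $\tau_h$ be the Lewis weights of the column space of $\bP$.
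Lemma~\ref{lemma:lewis}(a) gives $B_{h,j} \le \tau_h D_j$, and so
\begin{align}
\Tr(\bM^2) = \sum_{h,j} \frac{B_{h,j}^2}{D_h D_j} \le \sum_{h,j} \frac{\tau_h B_{h,j}}{D_h} \le r .
\label{eq:HS}
\end{align}
Let $\ba_h$ be column $h$ of the symmetric non-negative matrix
\begin{align*}
\bA = \tfrac{1}{2} \left( \bB + \bB \bD^{-1} \bB \right) .
\end{align*}
Row $j$ of $\bA$ sums to $D_j$, and $A_{h,j} \le \tau_h D_j$.
Hence
\begin{align*}
\sum_h \bK(\ba_h) = \bD - \bA \bD^{-1} \bA = \bD^{1/2} \bC \bD^{1/2},
\end{align*}
where $\bC = \bI - \frac{1}{4} (\bM + \bM^2)^2$.
We have
\begin{align*}
1 - \frac{(\lambda + \lambda^2)^2}{4} = (1 - \lambda) \, \frac{\lambda^3 + 3\lambda^2 + 4\lambda + 4}{4} ,
\end{align*}
and the last factor increases from $1/2$ to $3$ on $[-1,1]$.
Therefore
\begin{align}
\tfrac{1}{2} \bL(\bB) \preceq \sum_h \bK(\ba_h) \preceq 3 \, \bL(\bB) .
\label{eq:allHidden}
\end{align}

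\vspace{0.05in}
\noindent
\textit{Step 2: Separating a diagonal part.}
Let $\bT = (\bC^{\dagger})^{1/2} \bD^{-1/2}$, where $\dagger$ denotes the pseudo-inverse, and let $\X_h = \bT \bK(\ba_h) \bT^\top$.
These PSD matrices sum to the projection onto the range of $\bC$.

Let $\bPi$ project onto the eigenvectors of $\bM$ with eigenvalues above $1/2$, and let $\bar{\bPi} = \bI - \bPi$.
By \eqref{eq:HS}, $\bPi$ has rank at most $4r$.
Hence the numbers $\ell_h = \Tr(\bPi \X_h)$ sum to at most $4r$.

On the range of $\bar{\bPi}$, the eigenvalues of $\bC$ are at least $1 - (3/8)^2 > 1/2$.
Thus, for any vector $\bv$,
\begin{align}
\left\| \bar{\bPi} \bT \diag(\bv) \bT^\top \bar{\bPi} \right\| \le 2 \max_j \frac{|v_j|}{D_j} .
\label{eq:diagBound}
\end{align}
Define
\begin{align*}
\Z_h = \bar{\bPi} \bT \diag(\ba_h) \bT^\top \bar{\bPi}, \qquad \Y_h = \X_h - \Z_h .
\end{align*}
By \eqref{eq:diagBound}, $\0 \preceq \Z_h \preceq 2\tau_h \bI$ and $\sum_h \Z_h \preceq 2\bI$.
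By the definition of $\bK$, we have $\bar{\bPi} \X_h \bar{\bPi} = \Z_h - \z_h \z_h^\top$ for some vector $\z_h$.
This matrix is PSD, so both its norm and $\|\z_h\|_2^2$ are at most $2\tau_h$.

The blocks of $\Y_h$ therefore satisfy
\begin{align*}
\|\bPi \Y_h \bPi\|_F &= \|\bPi \X_h \bPi\|_F \le \ell_h , \\
\|\bar{\bPi} \Y_h \bar{\bPi}\|_F &= \|\z_h\|_2^2 \le 2\tau_h , \\
\|\bPi \Y_h \bar{\bPi}\|_F^2 &\le \|\bPi \X_h^{1/2}\|_F^2 \, \|\X_h^{1/2} \bar{\bPi}\|^2 \le 2 \tau_h \ell_h .
\end{align*}
With $\sigma_h = \ell_h + 2\tau_h$, it follows that $\|\Y_h\|_F \le \sigma_h$.
Since $\X_h$ is PSD, its norm is at most the sum of the norms of its two diagonal blocks, so $\|\X_h\| \le \sigma_h$.
Consequently,
\begin{align}
\Y_h^2 \preceq 2 \X_h^2 + 2 \Z_h^2 \preceq 2 \sigma_h (\X_h + \Z_h) .
\label{eq:square}
\end{align}

\vspace{0.05in}
\noindent
\textit{Step 3: Sampling.}
Let $\sigma = \sum_h \sigma_h \le 6r$ and $p_h = \sigma_h / \sigma$, so that $p_h \ge \tau_h / (3r)$.
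Draw $n = \lceil C' r \log 2r \rceil$ indices with these probabilities, where $C'$ is a large absolute constant, and define $s_h$ as in Lemma~\ref{lemma:lewis}(b).

With probability at least $3/4$, we have $|\sum_h (s_h - 1) B_{h,j}| \le D_j / 8$ for all $j$.
By the definition of $\bA$, the same bound then holds for $\sum_h (s_h - 1) A_{h,j}$.
So \eqref{eq:diagBound} gives
\begin{align}
\Big\| \sum_h (s_h - 1) \Z_h \Big\| \le \frac{1}{4} .
\label{eq:Zpart}
\end{align}

The matrix $\sum_h (s_h - 1) \Y_h$ is a sum of $n$ independent centered terms.
Each is the centered version of $\Y_h / (n p_h)$ for a random index $h$, and has norm at most $2\sigma/n \le 12 r / n$.
We may take $\bV = \frac{1}{n} \sum_h \Y_h^2 / p_h$.
By \eqref{eq:square}, $\|\bV\| \le 6\sigma/n \le 36 r / n$.
Also $\Tr \, \bV \le \sigma^2 / n \le 36 r^2 / n$.
For large $C'$, \eqref{eq:bernstein} gives
\begin{align*}
\Pr \Big( \Big\| \sum_h (s_h - 1) \Y_h \Big\| \ge \frac{1}{4} \Big) \le 8 (1 + r) \, e^{-\frac{n}{1184 r}} \le \frac{1}{4} .
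\end{align*}

Together with \eqref{eq:Zpart}, this shows that some outcome has $\|\sum_h (s_h - 1) \X_h\| \le 1/2$.
Every $\bK(\ba_h)$ is PSD and vanishes on the kernel of their sum, so
\begin{align*}
\frac{1}{2} \sum_h \bK(\ba_h) \preceq \sum_h s_h \bK(\ba_h) \preceq \frac{3}{2} \sum_h \bK(\ba_h) .
\end{align*}
At most $n$ of the $s_h$ are non-zero, and $s_h \bK(\ba_h) = \bK(s_h \ba_h)$ for these.
The lemma now follows from \eqref{eq:allHidden}.
\end{proof}

\section{Proof of Bounds for Graph Families}
\label{append:families}

We prove Theorem~\ref{thm:families}.
For the upper bounds, it suffices to verify \eqref{eq:density} with $\epsilon = 1$.

\begin{proof}
\textit{Part 1).}
The choice $k = 144 d r$ gives the upper bound.

For the first lower bound, let $\cG_1$ consist of $\lfloor r/2 \rfloor$ disjoint copies of $K_{d,d}$ with unit weights, and let $\bP = -\W^{(1)}$.
Then $\Gamma(\bP) \le r$ and $\bL^{(2)} = \0$.
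Each of \eqref{eq:dom} and \eqref{eq:normal} forces $\cF$ to meet every edge, so $|\cF| \ge d \lfloor r/2 \rfloor$.

For the second, let $\W^{(1)} = \0$, and let $\cG_2$ consist of $\lfloor r/2 \rfloor$ disjoint copies of $K_{q,q}$ with unit weights.
Suppose that \eqref{eq:normal} holds for any $\bar{\W} \in \cC$ whose edges all meet $\cF$.
The indicator of each copy lies in the kernel of $\bL^{(2)}$.
Hence each edge of $\bar{\W}$ and the support of each $\ba_h$ lie within one copy.
If $n < \lfloor r/2 \rfloor$, some copy has no hidden node.
Comparing diagonals in \eqref{eq:normal}, its $2q$ nodes have weighted degrees between $q/4$ and $14q$ in $\bar{\W}$.
At least half of their total degree belongs to $\cF$, so $14 q |\cF| \ge q^2/4$.
This is impossible once $q > 56 |\cF|$.

\vspace{0.05in}
\noindent
\textit{Part 2).}
By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{kovari54}, a graph on $q$ nodes without $K_{s,s}$ has average degree at most $(s-1)^{1/s} q^{1 - 1/s} + s$.
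Hence $d_{\cG_1}(k) \le 2 k^{1-1/s} + s$.
For $k = (576 \, r)^s$, each of the two terms is at most $k / (288 \, r)$, which gives \eqref{eq:density}.

Conversely, give the edges of a $K_{s,s}$ subgraph weight one, and all other edges weight $1/(2N)$.
Deleting this subgraph is a rank-$2$ update.
If $|\cF| < s$, one of its edges $(i,j)$ avoids $\cF$.
For $\x = \be_i$ we then have $R_\x(\W^{(1)}_\noF) \ge 1 > R_\x(\W^{(2)})$, contradicting \eqref{eq:dom}.

\vspace{0.05in}
\noindent
\textit{Part 3).}
Here $\cG_1$ is dense, but we show that $\cG^-$ must be sparse.
The entries of a $q \times q$ matrix of rank at most $r$ are $q^2$ quadratic polynomials in $2qr$ variables.
By Warren's theorem, in the form that allows zero signs \cite{warren68,alon95}, such matrices have at most $(C_0 q)^{2qr}$ sign patterns, for an absolute constant $C_0$.

There are at most $N^q$ sets of $q$ nodes.
A fixed graph with more than $q \delta / 2$ edges is contained in $\cG_1$ with probability at most $2^{-q\delta/2}$.
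Let $\delta = C_1 r \log N$ for a large absolute constant $C_1$.
The probability that $\cG^-$ has a $q$-node subgraph of average degree above $\delta$, for some weights and some rank-$r$ update, is at most
\begin{align*}
N^q \, (C_0 N)^{2qr} \, 2^{-q\delta/2} \le N^{-2qr} .
\end{align*}
The sum over all $q, r \ge 1$ is $o(1)$.
Outside this event, every rank-$r$ update has $d_{\cG^-}(N) \le C_1 r \log N$.
Thus \eqref{eq:density} holds with $k = \lceil 144 \, C_1 r^2 \log N \rceil$.
\end{proof}

\end{document}
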